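\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\poly}{\mathrm{poly}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\x}{\vec{x}}
\newcommand{\w}{\vec{w}}
\newcommand{\uu}{\vec{u}}
\newcommand{\vv}{\vec{v}}
\newcommand{\xb}{\bar{\vec{x}}}
\newcommand{\sign}{\mathrm{sgn}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}

\title{Distribution-Free Learning of Neurons with Massart Noise:\\
Unknown and Non-Monotone Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
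\maketitle

\begin{abstract}
We consider learning a neuron $\x\mapsto g(\w^*\cdot\x)$ with Massart noise under an arbitrary distribution on $\x$. Linear functions can be learned to arbitrarily small error in this model, while ReLUs and halfspaces are hard. We trace this hardness to ties among the clean labels.

Our main result is a polynomial-time algorithm for an \emph{unknown} monotone activation $g$, at every noise rate below $1/2$ and with no Lipschitz or margin condition. If two clean labels coincide with at most inverse-polynomial probability, it finds a vector that orders all but an $\epsilon$ fraction of pairs as the clean labels do. For a \emph{known} activation, monotonicity is unnecessary: if $g$ is at most $k$-to-one, we predict the clean label exactly on all but an $\epsilon$ fraction of inputs, in time polynomial in $d^k$. This gives a dichotomy for piecewise monotone activations. Those without a flat piece, such as GELU and SiLU, are efficiently learnable, and all other non-trivial ones are hard for statistical query algorithms. Finally, unless Massart halfspaces are easy, efficient learners for unknown activations need a number of samples that grows polynomially with the bit complexity of the data.
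\end{abstract}

\section{Introduction}

Most efficient algorithms for learning with corrupted labels rely on a well-behaved distribution of examples. When an adversary chooses which labels to corrupt, some such assumption appears unavoidable even for linear functions~\cite{HM13}. The Massart model~\cite{MN06} offers a different compromise. The corrupted positions are random, the corrupted values are arbitrary, and one hopes in return to handle every distribution.

This paper concerns a single neuron $\x\mapsto g(\w^*\cdot\x)$. Diakonikolas, Park and Tzamos~\cite{DPT21} showed that linear functions are PAC learnable with Massart noise under every distribution. They also recovered ReLUs exactly when every homogeneous halfspace carries enough mass, and asked whether ReLUs are PAC learnable without assumptions. In the statistical query (SQ) model they are not~\cite{DKRS22}. Halfspaces can be learned to error close to the noise rate~\cite{DGT19}, but substantially smaller error is hard~\cite{DK22,DKMR22}.

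A known injective activation can be inverted, which reduces it to the linear case. Inversion is not available for non-monotone activations such as GELU and SiLU. Nor is it available in the single-index model, where the response is an \emph{unknown} monotone transformation of a linear score, as with an uncalibrated sensor or a subjective rating scale. There the labels carry only order information, and each comparison of the labels with a threshold is an instance of the hard halfspace problem. We therefore ask:
\begin{center}
\emph{Which neurons can be learned to arbitrarily small error with Massart noise\\
under every distribution, and must the activation be known?}
\end{center}

We use the noise model of~\cite{DPT21}, whose adversary sees the whole sample before acting.

\begin{definition}[Massart Noise]\label{def:massart}
Fix a target $f$, a distribution $\D_\x$ and a rate $\eta<1/2$. The learner chooses $n$. Examples $\x_1,\dots,\x_n$ are drawn i.i.d.\ from $\D_\x$. Independently of them, signs $\sigma_1,\dots,\sigma_n\in\{\pm1\}$ are drawn i.i.d.\ with $\Pr[\sigma_i=-1]=\eta$. An adversary who sees all the $\x_i$ and $\sigma_i$ chooses labels $y_i$, subject to $y_i=f(\x_i)$ whenever $\sigma_i=1$. The learner receives $(\x_i,y_i)_{i=1}^n$.
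\end{definition}

Throughout, $f(\x)=g(\w^*\cdot\x)$, $d\ge2$ and $\gamma=1-2\eta=\E[\sigma_i]$. The vectors $\x,\w^*\in\Z^d$ have entries of absolute value at most $2^b$, so $\w^*\cdot\x$ is an integer in $[-B,B]$ with $B=d4^b$. A common denominator can be absorbed into $g$, and a bias into a constant coordinate.

\subsection{Main Results}

We begin with known activations. Here it is enough that no value is taken many times, and the resulting predictor may abstain but is never wrong.

\begin{theorem}[Known Finite-to-One Activations]\label{thm:known}
Let $g$ be a known function on $\Z\cap[-B,B]$ that takes each value at most $k$ times, and suppose that $g(t)$ and $g^{-1}(y)$ are computable in polynomial time. There is an algorithm with sample size and running time $\poly(d^k,b,1/\epsilon,1/\gamma)$ that outputs an efficiently computable $h$ with the following guarantee. For every $\D_\x$, with probability at least $9/10$, we have $h(\x)\in\{f(\x),\bot\}$ for all $\x$, and $\Pr_{\x\sim\D_\x}[h(\x)=\bot]\le\epsilon$.
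\end{theorem}

Call an activation $\phi:\R\to\R$ \emph{piecewise monotone} if finitely many breakpoints cut $\R$ into open pieces on each of which $\phi$ is strictly monotone or constant. A constant piece is a \emph{plateau}. We exclude the trivial case in which all pieces are plateaus of the same height. We assume that values of $\phi$ can be computed and compared, and rationals compared with the breakpoints, in polynomial time.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix a piecewise monotone $\phi$ and $0<\eta<1/2$. Consider learning $f(\x)=\phi(\w^*\cdot\x)$, for $b$-bit dyadic $\x$ and $\w^*$, to error $\Pr[h(\x)\neq f(\x)]\le\epsilon$ under an arbitrary distribution with Massart noise.
\begin{itemize}
\item[(a)] If $\phi$ has no plateau, this can be done in time $\poly(d,b,1/\epsilon)$, also by an SQ algorithm.
\item[(b)] If $\phi$ has a plateau, then for $\epsilon=\eta/(7d)$ every SQ algorithm needs $d^{\Omega(\log d)}$ queries or tolerance $d^{-\Omega(\log d)}$, even when $b=O(\log d)$.
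\end{itemize}
\end{theorem}

Thus GELU and SiLU, for which $k=2$, are learnable, while ReLU, hard tanh and soft thresholding are SQ-hard. The new direction is (a). Part (b) extends known lower bounds~\cite{CKMY20,DKRS22} to every plateau. If labels are stored to finite precision, Theorem~\ref{thm:known} applies to the rounded activation as long as it remains at most $k$-to-one.

Our main result concerns an unknown non-decreasing $g$. The exact value of $g$ at an unseen point cannot be learned, so the goal is to learn the order of the clean labels. For independent $\x,\x'\sim\D_\x$, define the \emph{ranking loss} of a score function $h$ and the \emph{tie probability} by
\[
\err(h)=\Pr\big[f(\x)<f(\x')\text{ and }h(\x)\ge h(\x')\big],
\qquad
\tau=\Pr\big[f(\x)=f(\x')\big].
\]

\begin{theorem}[Unknown Monotone Activations]\label{thm:main}
There are a constant $c>0$ and an algorithm with sample size and running time $\poly(d,b,1/\epsilon,1/\gamma)$ with the following guarantee. Let $g$ be any unknown non-decreasing function and $\D_\x$ any distribution such that
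\begin{equation}\label{eq:ties}
\tau\le\frac{c\,\gamma^2\epsilon^3}{b+\log d}.
\end{equation}
With probability at least $9/10$, the algorithm outputs an efficiently computable $h$ with $\err(h)\le\epsilon$. If \eqref{eq:ties} holds with $\epsilon^2/d$ in place of $\epsilon$, the output can be taken to be linear, $h(\x)=\hat\w\cdot\x$. The algorithm accesses the labels only through comparisons.
\end{theorem}

The activation may be discontinuous, and its slope may be arbitrarily large or small. The distribution may lie in a subspace or spread over exponentially different scales. Condition~\eqref{eq:ties} concerns only exact equality of clean labels, and the adversary is free to create ties.

For linear functions and halfspaces, the Forster transform removes $b$ from the sample complexity~\cite{DPT21,DKT21}. In our problem $b$ also plays no statistical role: an unbounded learner can run empirical risk minimization over halfspaces at $O(1/\epsilon)$ label quantiles. For efficient learners, however, $b$ must appear both in~\eqref{eq:ties} and in the sample size.

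\begin{theorem}[Dependence on the Bit Complexity]\label{thm:bits}
Fix $0<\eta<1/2$ and $0<\delta<1/2$. Suppose that, for every fixed $\epsilon>0$, some $\poly(d,b)$-time algorithm achieves ranking loss $\epsilon$ in one of the following settings:
\begin{itemize}
\item[(a)] $g$ is non-decreasing and $\tau\le b^{-1+\delta}$;
\item[(b)] $g$ is strictly increasing, $\tau\le2^{-\sqrt b}$, and at most $\poly(d)\,b^{1/2-\delta}$ samples are drawn.
\end{itemize}
Then, for every fixed $\epsilon>0$, halfspaces with $\eta$-Massart noise can be learned in polynomial time under every distribution to misclassification error $\mathrm{OPT}+\epsilon$.
\end{theorem}

This conclusion is ruled out by the subexponential hardness of Learning with Errors~\cite{DKMR22}. Under that assumption, the power of $b$ in~\eqref{eq:ties} is optimal.

\subsection{Technical Overview}

\paragraph{Why Ties Matter}
Suppose that we currently predict the label $g(\theta)$ on a set of inputs, and that this is right for most of them. Comparing $y$ with $g(\theta)$ gives a noisy halfspace. A learner that only matches the noise rate is of no use, because a constant classifier may already do so.

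Now suppose that the correctly predicted points lie in a thin slab around $\w^*\cdot\x=\theta$. The affine function $\w^*\cdot\x-\theta$ is then small on them, and on the mistakes it is large and has the correct sign. A linear program can find a function with this effect, and thresholding it exposes a region where the prediction can be improved. A plateau defeats this argument because it makes the slab wide.

\paragraph{Unknown Activations}
We divide the labels into quantile buckets and maintain a predicted bucket for every input. Whenever the linear program finds a region on which moving the prediction by one bucket lowers the empirical $\ell_1$-loss, we move it. Each bucket corresponds to a slab, but the widths of the slabs are unknown and may differ by exponential factors.

We never estimate these widths. At termination, the number of badly predicted points at a bucket is controlled by the mass of the bucket times the ratio of its width to the total width of its neighbors. For any sequence of widths, these ratios telescope to a logarithm of the range. With about $\log B$ light buckets, few points can therefore be badly predicted.

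\paragraph{Known Activations}
We maintain an ellipsoid containing the vector of all monomials in $\w^*$ of degree below $2k$. For each $\x$, the vector $(1,t,\dots,t^{2k-1})$ with $t=\w^*\cdot\x$ is a linear function of these monomials. A clean label confines it to a subspace of at most half the dimension. We stretch the ellipsoid along that subspace and shrink it in the complementary directions. Because most labels are clean, the two factors can be chosen so that the volume decreases while, on average, the target stays inside. Once few candidates for $t$ remain, a two-dimensional version of the same step decides among their labels.

\subsection{Related Work}

\paragraph*{Regression with Massart Noise}
The closest work is~\cite{DPT21}. Our Lemma~\ref{lem:structure} builds on its structural condition, by which clean points outweigh corrupted ones in every direction. Its PAC learner for linear functions uses the outlier removal of Dunagan and Vempala~\cite{DV04}, as we do. Chen et al.~\cite{CKMY21} treat linear regression with additional observation noise. For a known monotone Lipschitz activation, \cite{DKPT23} handle the more restrictive oblivious noise. A $k$-to-one activation can be reduced to list-decodable regression by choosing a random preimage of each label, but the algorithms of~\cite{KKK19,RY20} need certifiably anti-concentrated examples.

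\paragraph*{Single-Index Models}
Rank-based estimation under an unknown monotone link goes back to Han~\cite{Han87}, whose estimator optimizes a non-convex objective. The Isotron algorithms~\cite{KS09,KKKS11} are efficient and distribution-free. They assume zero-mean noise, and their cost is polynomial in the Lipschitz constant and the norms. Agnostic learners~\cite{GGKS23,ZWDD24} assume Lipschitz links and conditions on the distribution, and their error does not vanish at a constant noise rate.

\paragraph*{Origins of the Techniques}
Thresholding the optimum of a convex surrogate to find a predictable region is due to~\cite{DGT19}. Correcting a predictor one level set at a time is the pattern of branching-program boosting~\cite{Kal04} and multicalibration~\cite{HKRR18}. Linearizing with monomials is standard~\cite{VMS05,AG11}, and the determinant potential is that of the ellipsoid method. Predictors that abstain but never err were introduced in~\cite{RS88}. The hard instances in Theorem~\ref{thm:dichotomy}(b) are conjunctions, as in~\cite{CKMY20}.

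\section{Warm-up: Known Activations with Massart Noise}\label{sec:known}

An adversary with a larger rate can simulate one with a smaller rate. We may thus assume that $\gamma\le1/2$ and that $1/\gamma$ and $1/\epsilon$ are integers.

\subsection{Shrinking an Ellipsoid with One Label}

Let $N=\binom{d+2k-1}{2k-1}$, and let $\uu^*\in\Z^N$ list the monomials in $\w^*$ of degree at most $2k-1$. Then $\|\uu^*\|_2^2\le R:=N16^{bk}$. Put $\nu(t)=(1,t,\dots,t^{2k-1})$. Expanding the powers of $\w^*\cdot\x$ gives an explicit integer matrix $L_\x$, depending only on $\x$, with $L_\x\uu^*=\nu(\w^*\cdot\x)$. For $\x\ne0$ its $2k$ rows are non-zero and have disjoint supports, so they are independent.

For a positive definite $A$, define
\[
E_A=\{\uu:\uu^TA\uu\le1\},\qquad
C_A(\x)=\{t\in\Z\cap[-B,B]:\nu(t)\in L_\x E_A\}.
\]
If $\uu^*\in E_A$, then $\w^*\cdot\x\in C_A(\x)$ for every $\x$. We call $\x$ \emph{decided} if $g$ is constant on $C_A(\x)$. The point $0$ is always decided, and a point with $|C_A(\x)|\ge2k$ never is.

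For a matrix $M$ with independent rows,
\begin{equation}\label{eq:image}
ME_A=\{\vec z:\vec z^TG\vec z\le1\},\qquad\text{where } G=(MA^{-1}M^T)^{-1}.
\end{equation}
So for $\x\neq0$, the set $C_A(\x)$ is given by one polynomial inequality of degree $4k-2$ in $t$. Root isolation computes it in polynomial time, as a union of intervals of integers.

\begin{lemma}[Half-Dimensional Constraints]\label{lem:view}
Let $\uu^*\in E_A$ and let $\x$ be undecided. From $A$ and $\x$ one can efficiently compute a matrix $M$ with $m\ge2$ independent rows and, for any label $y$, a subspace $Y(y)\subseteq\R^m$ of dimension at most $m/2$, such that $M\uu^*\in Y(f(\x))$. Moreover $M^TGM\preceq\Gamma I$, where $G$ is as in~\eqref{eq:image} and $\Gamma=2^{\poly(k,b,\log d)}$ does not depend on $A$ or $\x$.
\end{lemma}

\begin{proof}
If $|C_A(\x)|\ge2k$, take $M=L_\x$, $m=2k$ and $Y(y)=\mathrm{span}\{\nu(t):g(t)=y\}$. By the Vandermonde determinant, $ME_A$ contains $2k$ independent vectors $\nu(t)$.

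Otherwise let $y_0=g(\min C_A(\x))$. Let $\pi$ be the polynomial of degree less than $|C_A(\x)|$ that equals $\mathbf 1\{g(t)=y_0\}$ on $C_A(\x)$. Let $M$ be $L_\x$ followed by the linear map that sends $\nu(t)$ to $(\pi(t),1-\pi(t))$, so $m=2$. Take $Y(y)=\mathrm{span}(\vec e_1)$ if $y=y_0$, and $Y(y)=\mathrm{span}(\vec e_2)$ otherwise. Since $\w^*\cdot\x\in C_A(\x)$, we have $M\uu^*\in Y(f(\x))$. Since $\x$ is undecided, $ME_A$ contains both $\vec e_1$ and $\vec e_2$.

In both cases $ME_A$ contains the columns of an invertible integer matrix $Z$ with entries at most $B^{2k}$ in absolute value. In particular the rows of $M$ are independent. By~\eqref{eq:image}, $\mathrm{tr}(Z^TGZ)\le m$, so $\|G\|\le m\|Z^{-1}\|^2$. Cramer's rule and the Lagrange formula bound $\|Z^{-1}\|$ and $\|M\|$ by $2^{\poly(k,b,\log d)}$.
\end{proof}

Write $\|\vec z\|_G^2=\vec z^TG\vec z$, and let $\Pi$ be the $G$-orthogonal projection onto $Y(y)$. For undecided $\x$, define a rational symmetric matrix $A[\x,y]$ by
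\[
\uu^TA[\x,y]\,\uu=\uu^TA\uu-\frac{\gamma}{1+\gamma}\|\Pi M\uu\|_G^2+\frac{\gamma}{1-\gamma}\|(I-\Pi)M\uu\|_G^2,
\]
and put $\omega_A(\x)=\|M\uu^*\|_G^2$. This lies in $[0,1]$ by~\eqref{eq:image} and does not depend on $y$. For decided $\x$, put $A[\x,y]=A$ and $\omega_A(\x)=0$. Finally let $\kappa(1)=-\gamma/(1+\gamma)$ and $\kappa(-1)=\gamma/(1-\gamma)$. Since $\Pr[\sigma_i=\pm1]=(1\pm\gamma)/2$, we have $\E[\kappa(\sigma_i)]=0$. Also $|\kappa|\le1$.

\begin{lemma}[Progress from One Label]\label{lem:step}
Let $\uu^*\in E_A$ and let $\x_i$ be undecided. Then $A'=A[\x_i,y_i]$ satisfies
\[
0\prec A'\preceq A+\Gamma I,\qquad
\det A'\ge e^{\gamma^2}\det A,\qquad
\uu^{*T}A'\uu^*\le\uu^{*T}A\uu^*+\kappa(\sigma_i)\,\omega_A(\x_i).
\]
\end{lemma}

\begin{proof}
The matrix $G^{1/2}MA^{-1/2}$ has orthonormal rows. Hence $A^{-1/2}A'A^{-1/2}$ has the eigenvalue $1/(1+\gamma)$ with multiplicity $\dim Y(y_i)\le m/2$, the eigenvalue $1/(1-\gamma)$ with multiplicity $m-\dim Y(y_i)$, and all other eigenvalues equal to $1$. It is positive definite, with determinant at least $(1-\gamma^2)^{-m/2}\ge e^{\gamma^2}$.

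For any label, $A'\preceq A+\kappa(-1)M^TGM$. This gives the first claim, and the third when $\sigma_i=-1$. When $\sigma_i=1$, we have $\Pi M\uu^*=M\uu^*$, and the third claim is an equality.
\end{proof}

\subsection{The Algorithm: Proof of Theorem~\ref{thm:known}}

\begin{algorithm}[hbt!]
\caption{Learning with a known finite-to-one activation}\label{alg:known}
\begin{algorithmic}[1]
\State Draw $n$ samples. Set $\xi=\epsilon\gamma^2/(16N)$ and $A\gets I/R$.
\While{more than $\epsilon n/2$ of the $\x_i$ are undecided}
\State $\bar A\gets\frac1n\sum_{i=1}^nA[\x_i,y_i]$
\State $A\gets(1-2\xi)\bar A+\frac{\xi}{2R}I$, with entries rounded to the nearest multiple of $\frac{\xi}{NR}$
\EndWhile
\State \textbf{return} $h$, where $h(\x)$ is the value of $g$ on $C_A(\x)$ if $\x$ is decided, and $\bot$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Let $T$ be the least positive integer with
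\begin{equation}\label{eq:T}
-N\ln R+T\epsilon\gamma^2/4>N\ln\big((T+1)(\Gamma+1)\big).
\end{equation}
Let $\mathcal A$ consist of $I/R$ and all positive definite matrices $A$ on the rounding grid with $\uu^*\in E_A$ and $\|A\|\le(T+1)(\Gamma+1)$. Both $T$ and $\ln|\mathcal A|$ are at most $\poly(N,b,1/\epsilon,1/\gamma)$. Take $n=O(\xi^{-2}\ln(2|\mathcal A|))$. By Hoeffding's inequality and a union bound, with probability at least $9/10$ the following hold for all $A\in\mathcal A$:
\begin{itemize}
\item $\frac1n\sum_i\kappa(\sigma_i)\,\omega_A(\x_i)\le\xi$;
\item the fraction of undecided $\x_i$ is within $\epsilon/2$ of the probability that $\x\sim\D_\x$ is undecided.
\end{itemize}
Neither event involves the labels, so both hold whatever the adversary does. Condition on them.

Consider an iteration that starts from $A\in\mathcal A$ and produces $A^+$. The rounding error has spectral norm at most $\xi/(2R)$, so
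\[
(1-2\xi)\bar A\preceq A^+\preceq(1-2\xi)\bar A+(\xi/R)I.
\]
By Lemma~\ref{lem:step}, $\uu^{*T}A^+\uu^*\le(1-2\xi)(1+\xi)+\xi\le1$ and $\|A^+\|\le\|A\|+\Gamma+1$. By induction, the matrices produced in the first $T$ iterations all lie in $\mathcal A$. By Lemma~\ref{lem:step} and the concavity of $\ln\det$,
\[
\ln\det A^+\ge N\ln(1-2\xi)+\frac1n\sum_i\ln\det A[\x_i,y_i]
\ge\ln\det A-4N\xi+\frac{\epsilon\gamma^2}2=\ln\det A+\frac{\epsilon\gamma^2}{4}.
\]
After $T$ iterations, $\ln\det A$ would be at least the left side of~\eqref{eq:T} and at most the right side, which is impossible. So the loop ends earlier, at some $A\in\mathcal A$. Since $\uu^*\in E_A$, the predictor is never wrong. It abstains with probability at most $\epsilon$. All matrices have polynomial bit complexity, so the running time is polynomial.
\end{proof}

For SQ algorithms, the exponent must grow linearly with $k$. Let $g(t)=t\bmod2$ for $0\le t<2k$, and $g(t)=t$ otherwise. This function is at most $k$-to-one, and its neurons on $\{0,1\}^d$ include all parities of $2k-1$ variables. For fixed $k$, these have SQ complexity $d^{\Omega(k)}$~\cite{BFJ94}.

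\section{Unknown Activations with Massart Noise}\label{sec:unknown}

This section proves Theorem~\ref{thm:main}. We obtain loss $O(\epsilon)$ and rescale $\epsilon$ at the end. Write $t_i=\w^*\cdot\x_i$ and $\xb=(\x,1)$. Set
\[
\Lambda=\ln(2B+2),\qquad J=\lceil\Lambda/(\gamma\epsilon)\rceil,\qquad K=\lceil J/\epsilon\rceil,
\]
and assume $\tau\le\gamma\epsilon/K$, which follows from~\eqref{eq:ties} for small $c$. Let $\beta\ge1$ be the least power of two with $(d+1)\ln(1+64\beta B^3)\le\beta\epsilon/K$, and set
\[
\rho=\frac1{32\beta B^2},\qquad\zeta=\frac{\gamma}{8\beta},\qquad T=\lceil2K/\zeta\rceil.
\]
Then $\beta\ge K/\epsilon$, so $\zeta\le\gamma\epsilon/(8K)$. The quantities $K,\beta,1/\zeta,T$ are all $\poly(d,b,1/\epsilon,1/\gamma)$.

\subsection{The Algorithm}

\paragraph{Buckets}
Let $K$ divide $n$. The \emph{cut values} are the $(jn/K)$-th smallest observed labels, for $1\le j<K$. Partition $\R$ into the distinct cut values, each taken as a singleton, and the open intervals that remain. List these \emph{buckets} in increasing order, and append empty ones so that there are exactly $2K$. Each open bucket contains at most $n/K$ observed labels. Let $\hat\ell_i$ be the index of the bucket containing $y_i$, and $\ell_i$ the index of the bucket containing $f(\x_i)$. Only $\hat\ell_i$ is known to the algorithm.

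\paragraph{Outlier Removal}
We use a regularized form of the procedure of~\cite{DV04}. Given $S_0\subseteq[n]$, the procedure \textsc{Trim} starts from $S=S_0$ and maintains $\Sigma=\rho I+\frac1n\sum_{i\in S}\xb_i\xb_i^T$. While some $i\in S$ has $\xb_i^T\Sigma^{-1}\xb_i>\beta$, it removes the least such $i$. It returns the final pair $(S,\Sigma)$.

\begin{lemma}[Outlier Removal]\label{lem:trim}
We have $S=\{i\in S_0:\xb_i^T\Sigma^{-1}\xb_i\le\beta\}$ and $|S_0\setminus S|\le\epsilon n/K$. If $\|\vv\|_2\le2B$ and $a_{\max}:=\max_{i\in S}|\vv\cdot\xb_i|\ge1/2$, then $n\,a_{\max}\le2\beta\sum_{i\in S}|\vv\cdot\xb_i|$.
\end{lemma}

\begin{proof}
The matrix $\Sigma$ only decreases, so a removed point still violates the test at the end. Each removal multiplies $\det\Sigma$ by $1-\xb_i^T\Sigma^{-1}\xb_i/n\le e^{-\beta/n}$. Since $\|\xb_i\|_2^2\le2B$, we always have $\rho I\preceq\Sigma\preceq(\rho+2B)I$. So there are at most $(n/\beta)(d+1)\ln(1+2B/\rho)\le\epsilon n/K$ removals. Finally, by Cauchy--Schwarz,
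\[
a_{\max}^2\le\beta\,\vv^T\Sigma\vv\le\frac18+\frac{\beta a_{\max}}n\sum_{i\in S}|\vv\cdot\xb_i|,
\]
and $1/8\le a_{\max}^2/2$.
\end{proof}

\paragraph{Improving the Predictor}
For $s\in\{-1,0,1\}$ and $a\in\R$, let $\varphi(s,a)=|a|$ if $s=\sign(a)$, and $\varphi(s,a)=-|a|$ otherwise. Thus $\varphi(\pm1,a)=\pm a$ and $\varphi(0,a)=-|a|$, so $\varphi$ is concave in $a$. For a level $l\in[2K]$ and a set $S\subseteq[n]$, the following is therefore a linear program:
\begin{equation}\label{eq:lp}
\max_{\vv\in\R^{d+1}}\ \sum_{i\in S}\varphi\big(\sign(\hat\ell_i-l),\,\vv\cdot\xb_i\big)
\quad\text{subject to}\quad|\vv\cdot\xb_i|\le1\text{ for all }i\in S.
\end{equation}
The algorithm maintains a function $q:\Z^d\to[2K]$. The \emph{rule} $(l,\Sigma,\vv,r)$ adds $\sign(\vv\cdot\xb)$ to $q(\x)$ at every $\x$ with
\[
q(\x)=l,\qquad\xb^T\Sigma^{-1}\xb\le\beta,\qquad|\vv\cdot\xb|>r,
\]
and clips the result to $[2K]$. Progress is measured by $\Phi(q)=\sum_{i=1}^n|q(\x_i)-\hat\ell_i|$.

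\begin{algorithm}[hbt!]
\caption{Learning with an unknown monotone activation}\label{alg:unknown}
\begin{algorithmic}[1]
\State Draw $n$ samples, form the buckets, and set $q\equiv1$.
\Loop
\For{$l\in[2K]$}
\State $(S_l,\Sigma_l)\gets\textsc{Trim}(\{i:q(\x_i)=l\})$
\State Let $\vv_l$ be an optimal solution of \eqref{eq:lp} for $l$ and $S_l$.
\EndFor
\If{every optimal value is less than $\zeta n$} \textbf{return} $q$ \EndIf
\State Choose $l$ with optimal value at least $\zeta n$.
\State Apply the rule $(l,\Sigma_l,\vv_l,r)$, with $r\in\{0\}\cup\{|\vv_l\cdot\xb_i|:i\in S_l\}$ chosen to minimize $\Phi$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Termination]\label{lem:term}
Algorithm~\ref{alg:unknown} applies at most $T$ rules.
\end{lemma}

\begin{proof}
Put $a_i=\vv_l\cdot\xb_i$. Let $e_i=1$ if $\sign(\hat\ell_i-l)=\sign(a_i)$, and $e_i=-1$ otherwise. By Lemma~\ref{lem:trim}, the rule acts on exactly the samples $i\in S_l$ with $|a_i|>r$. For each of them it lowers $|q(\x_i)-\hat\ell_i|$ by at least $e_i$. Now
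\[
\int_0^1\sum_{i\in S_l:\,|a_i|>r}e_i\;dr=\sum_{i\in S_l}e_i|a_i|\ge\zeta n,
\]
so the best $r$ lowers $\Phi$ by at least $\zeta n$. The lemma follows from $0\le\Phi\le2Kn$.
\end{proof}

Each rule is computed directly from a subset of the data, so it has polynomial bit complexity. Hence the algorithm, and the evaluation of $q$, take time $\poly(n,d,b,T)$.

\subsection{The Structural Condition at Termination}

Let $\mathcal Q$ be the class of functions obtained from $q\equiv1$ by at most $T$ rules with arbitrary parameters. Let $\herr$ and $\hat\tau$ be the ranking loss and the tie probability under the uniform distribution on $\x_1,\dots,\x_n$. A \emph{half-integer} is an element of $\Z+\frac12$.

\begin{lemma}[Concentration]\label{lem:conc}
For some $n=\poly(d,b,1/\epsilon,1/\gamma)$, the following hold with probability at least $19/20$.
\begin{itemize}
\item[(i)] Let $q\in\mathcal Q$, let $l\in[2K]$, and let $\theta\le\theta'$ be half-integers in $[-B-\frac12,B+\frac12]$. Let $S$ be the result of trimming $\{i:q(\x_i)=l\}$. Put $a_i=t_i-(\theta+\theta')/2$ and $O=\{i\in S:t_i\notin(\theta,\theta')\}$. If $O\ne\emptyset$, then
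\[
\sum_{i\in O}\sigma_i|a_i|\ge\gamma\sum_{i\in O}|a_i|-\zeta n\max_{i\in S}|a_i|.
\]
\item[(ii)] For every interval $I$, $\#\{i:t_i\in I,\ \sigma_i=1\}\ge\frac12\#\{i:t_i\in I\}-\zeta n$.
\item[(iii)] $\hat\tau\le\tau+\zeta$, and $\err(h)\le\herr(h)+\epsilon$ for every $h\in\mathcal Q$ and every linear $h$.
\end{itemize}
\end{lemma}

\begin{proof}
A rule is specified by a level, one quadratic inequality and two linear inequalities. By Sauer's lemma, $\mathcal Q$ has at most $(Kn)^{O(d^2T)}$ restrictions to any $n$ points.

Condition on $\x_1,\dots,\x_n$. The procedure \textsc{Trim} does not use labels. So after division by $\max_{i\in S}|a_i|$, each inequality in (i) has the form $\sum_i(\sigma_i-\gamma)\omega_i\ge-\zeta n$, for one of at most $(Kn)^{O(d^2T)}(2B+2)^2$ vectors $\omega\in[0,1]^n$ that do not depend on the signs. Each fails with probability at most $e^{-\zeta^2n/2}$, by Hoeffding's inequality. A union bound proves (i). Taking $\omega_i=\mathbf 1\{t_i\in I\}$ proves (ii) in the same way.

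Up to an additive $1/n$, the quantities $\herr(h)$ and $\hat\tau$ are averages, over permutations of the sample, of empirical means over $\lfloor n/2\rfloor$ independent pairs. By convexity, their expected maximal deviation is at most that for independent pairs. The VC inequality bounds the latter by $O\big(\sqrt{d^2T\log(Kn)/n}\big)$. Markov's inequality gives (iii).
\end{proof}

From now on we condition on these events, none of which involves the adversary. Let $p_l=\#\{i:\ell_i=l\}/n$ be the clean mass of bucket $l$. Since $g$ is monotone, the preimage of a bucket is an interval. By (ii), each open bucket has $p_l\le2/K+2\zeta\le3/K$. Call $l$ \emph{heavy} if $p_l>3/K$. Heavy buckets are singletons, so $\sum_{l\text{ heavy}}p_l^2\le\hat\tau\le2\gamma\epsilon/K$. Therefore
\begin{equation}\label{eq:mass}
\sum_{l\text{ heavy}}p_l\le\frac{2\gamma\epsilon}3,\qquad\sum_lp_l^2\le\frac5K.
\end{equation}

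Define the \emph{width} $W_l$ to be the number of integers $t\in[-B,B]$ with $g(t)$ in bucket $l$, and put $W_l=0$ for $l\notin[2K]$. Let
\[
D_l^{+}=1+\sum_{j=0}^JW_{l+j},\qquad D_l^{-}=1+\sum_{j=0}^JW_{l-j},\qquad D_l=\min(D_l^+,D_l^-).
\]
Let $q$ and $S_1,\dots,S_{2K}$ be as at termination. Call sample $i$ \emph{far} if $|q(\x_i)-\ell_i|>J$. The next lemma says that a relatively narrow bucket cannot hide many far samples.

\begin{lemma}[Structural Condition]\label{lem:structure}
For each $l$, the number of far samples in $S_l$ is at most $\dfrac{3np_l}{\gamma}\cdot\dfrac{W_l}{D_l}$.
\end{lemma}

\begin{proof}
Let $\theta_j=-B-\frac12+\sum_{j'\le j}W_{j'}$. By monotonicity, $\ell_i=j$ exactly when $\theta_{j-1}<t_i<\theta_j$. Put
\[
\vv^*=\big(\w^*,\,-(\theta_{l-1}+\theta_l)/2\big),\qquad a_i=\vv^*\cdot\xb_i,\qquad a_{\max}=\max_{i\in S_l}|a_i|.
\]
Note that $\|\vv^*\|_2\le2B$. For $i\in S_l$ we have:
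\begin{itemize}
\item if $\ell_i=l$, then $|a_i|\le W_l/2$;
\item if $\ell_i\ne l$, then $|a_i|\ge1/2$ and $\sign(a_i)=\sign(\ell_i-l)$;
\item if $i$ is far, then $|a_i|\ge D_l/2$.
\end{itemize}
For the last item, $\ell_i>l+J$ gives $a_i\ge W_l/2+W_{l+1}+\dots+W_{l+J}+1/2\ge D_l^+/2$, and the case $\ell_i<l-J$ is symmetric.

Let $O=\{i\in S_l:\ell_i\ne l\}$. If $O$ is empty, there are no far samples in $S_l$. Otherwise $a_{\max}\ge1/2$. Write $X=\sum_{i\in O}|a_i|$ and $X_0=\sum_{i\in S_l\setminus O}|a_i|$.

The vector $\vv^*/a_{\max}$ is feasible for~\eqref{eq:lp}, so its value is less than $\zeta n$. A sample $i\in O$ with $\sigma_i=1$ has $\hat\ell_i=\ell_i$ and contributes $|a_i|/a_{\max}$. Every other sample contributes at least $-|a_i|/a_{\max}$. Hence
\[
\sum_{i\in O}\sigma_i|a_i|-X_0<\zeta n\,a_{\max}.
\]
Applying Lemma~\ref{lem:conc}(i) and then Lemma~\ref{lem:trim},
\[
\gamma X-X_0<2\zeta n\,a_{\max}\le4\zeta\beta(X+X_0)=\frac\gamma2(X+X_0).
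\]
Thus $X\le3X_0/\gamma$. Finally $X_0\le np_lW_l/2$, and each far sample contributes at least $D_l/2$ to $X$.
\end{proof}

We know nothing about the individual widths, but most buckets must be relatively narrow.

\begin{lemma}[Telescoping the Widths]\label{lem:widths}
$\sum_lW_l/D_l\le6K\Lambda/J$.
\end{lemma}

\begin{proof}
Split $[2K]$ into at most $3K/J$ blocks of at most $J$ consecutive indices. In a block whose last index is $e$, let $F_l=1+W_l+\dots+W_e$ and $F_{e+1}=1$. Then $D_l^+\ge F_l$, so
\[
\frac{W_l}{D_l^+}\le1-\frac{F_{l+1}}{F_l}\le\ln\frac{F_l}{F_{l+1}}.
\]
Since $\sum_lW_l=2B+1$, the sum over the block is at most $\Lambda$. Hence $\sum_lW_l/D_l^+\le3K\Lambda/J$. The same holds for $D_l^-$, and $1/D_l\le1/D_l^++1/D_l^-$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We first count the far samples. Trimming removes at most $2\epsilon n$ samples over all levels. For the rest we sum Lemma~\ref{lem:structure} over $l$. For heavy $l$ we use $W_l\le D_l$ and~\eqref{eq:mass}, and for the others we use Lemma~\ref{lem:widths}. The fraction of far samples is at most
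\[
2\epsilon+\frac3\gamma\left(\frac{2\gamma\epsilon}3+\frac3K\cdot\frac{6K\Lambda}J\right)\le58\epsilon.
\]

Suppose that $f(\x_i)<f(\x_j)$ and $q(\x_i)\ge q(\x_j)$, and that neither sample is far. Then $0\le\ell_j-\ell_i\le2J$. By Cauchy--Schwarz and~\eqref{eq:mass}, the fraction of pairs with this last property is at most
\[
\sum_{s=0}^{2J}\sum_lp_l\,p_{l+s}\le(2J+1)\cdot\frac5K\le15\epsilon.
\]
So $\herr(q)\le131\epsilon$, and $\err(q)\le132\epsilon$ by Lemma~\ref{lem:conc}(iii). Rescaling $\epsilon$ proves the first claim.

To obtain a linear output with loss $\epsilon'$, let $m=Cd/\epsilon'^2$ for a large constant $C$. Run the algorithm with $\epsilon=1/(26400\,m)$, which the stronger form of~\eqref{eq:ties} permits. Then draw $m$ independent uniform pairs $(i,j)\in[n]^2$. Except with probability $m(\hat\tau+2\,\herr(q))\le264\,m\epsilon\le1/100$, every drawn pair has distinct clean labels, and $q$ orders it strictly and correctly. Solve the linear system
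\[
\sign\big(q(\x_j)-q(\x_i)\big)\;\hat\w\cdot(\x_j-\x_i)\ge1\qquad\text{for each drawn pair }(i,j).
\]
It is satisfied by $\w^*$, because $g$ is non-decreasing and the $t_i$ are integers.

The sets $\{(i,j):f(\x_i)<f(\x_j),\ \w\cdot\x_i\ge\w\cdot\x_j\}$, for $\w\in\R^d$, form a class of VC dimension $O(d)$. The set corresponding to a solution $\hat\w$ contains no drawn pair. By the $\epsilon$-net theorem, except with probability $1/100$, every solution has $\herr\le\epsilon'/2$. Lemma~\ref{lem:conc}(iii) then gives ranking loss at most $\epsilon'$. The total failure probability is below $1/10$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Plateaus: Proof of Theorem~\ref{thm:dichotomy}}

In the SQ model, the data follow a distribution with $\Pr[y\ne f(\x)\mid\x]\le\eta$ for every $\x$. The learner may ask for the mean of any $[-1,1]$-valued function of $(\x,y)$, and receives it up to an additive tolerance $\lambda$.

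\begin{proof}[Proof of (a)]
Restricted to the grid of possible values of $\w^*\cdot\x$, the activation takes each value $O(1)$ times. Preimages can be found by binary search on each piece. So Theorem~\ref{thm:known} applies.

Algorithm~\ref{alg:known} uses only the undecided mass and the mean of $A[\x,y]$. Under the noisy distribution, Lemma~\ref{lem:step} gives $\uu^{*T}\E[A[\x,y]]\,\uu^*\le1$. Since $\frac12A\preceq A[\x,y]\preceq2A$, queries of inverse-polynomial tolerance determine this mean up to a factor $1\pm\xi$ in the semidefinite order. This error takes the place of the sampling error in the invariant $\uu^*\in E_A$, and it lowers the gain in $\ln\det$ by at most $2N\xi=\epsilon\gamma^2/8$. Estimating the undecided mass to within $\epsilon/16$ leaves a gain of at least $\epsilon\gamma^2/16$ per iteration. The rest of the analysis is unchanged.
\end{proof}

\begin{proof}[Proof of (b)]
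We first express conjunctions as neurons. Some plateau, of height $y_0$, is adjacent to a piece on which $\phi$ is not identically $y_0$. On that piece $\phi$ takes the value $y_0$ at most once. After a reflection if necessary, there are $a\in\R$ and $r>0$ with $\phi=y_0$ on $(a-r,a)$ and $\phi\ne y_0$ on $(a,a+r)$.

Let $s=2\lfloor\frac12\log_2d\rfloor$. Choose dyadic numbers $0<\mu<r/s$ and $t_0\in(a,a+\mu)$ with $O(\log s)$ bits, and let $y_1=\phi(t_0)\neq y_0$. We use inputs $\x\in\{0,1\}^{d-1}$ together with a constant coordinate. For a set $S$ of $s$ coordinates, put $t_S(\x)=\sum_{i\in S}x_i$. The neuron
\[
f_S(\x)=\phi\big(t_0-\mu(s-t_S(\x))\big)
\]
equals $y_1$ if $t_S(\x)=s$, and $y_0$ otherwise.

Let $U$ be the uniform distribution on the cube, and define
\[
\psi_S(\x)=(-1)^{t_S(\x)}\big(t_S(\x)/s\big)^{s/2}.
\]
If $t_S=s$, then $\psi_S=1$. Otherwise $|\psi_S|\le e^{-1/2}<2/3$. The function $\psi_S$ is the parity on $S$ times a polynomial of degree $s/2$ in the same variables. So its Fourier expansion uses only subsets of $S$ of size at least $s/2$, and in particular $\E_U[\psi_S]=0$. With $p=\eta/3$, define a distribution $P_S$ by
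\[
P_S(\x,y_1)=p\,U(\x),\qquad P_S(\x,y_0)=(1-p)\,U(\x)\big(1-\psi_S(\x)\big).
\]
Where $f_S=y_1$, the label is always correct. Elsewhere it is wrong with probability at most $p/(p+(1-p)/3)\le\eta$. Thus $P_S$ is a Massart instance for $f_S$.

Take a prime $q$ between $(d-1)/(3s)$ and $(d-1)/s$, and identify $sq$ of the coordinates with $[s]\times\mathbb F_q$. The graphs of the polynomials of degree less than $s/2$ form a family of $q^{s/2}=d^{\Omega(\log d)}$ sets $S$, whose pairwise intersections have size less than $s/2$. The corresponding functions $\psi_S$ are orthogonal and have norm at most $1$.

Fix the randomness of an SQ learner that makes $Q$ queries. Answer each query $\chi$ by its mean under the distribution in which $\x\sim U$ and, independently, $y=y_1$ with probability $p$ and $y=y_0$ otherwise. Under $P_S$, this answer is off by $(1-p)\,|\E_U[\chi(\x,y_0)\psi_S(\x)]|$. By Bessel's inequality, this exceeds $\lambda$ for at most $1/\lambda^2$ sets $S$.

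Let $h$ be the output. The marginal of $P_S$ on $\x$ is at least $pU$. So error at most $\epsilon=\eta/(7d)$ under $P_S$ implies $\Pr_U[h\ne f_S]\le\epsilon/p<2^{-s-1}$. Distinct $f_S$ disagree on at least a $2^{-s}$ fraction of the cube, so $h$ succeeds for at most one $S$. The learner therefore succeeds for at most $Q/\lambda^2+1$ members of the family. Averaging over its randomness gives $Q/\lambda^2\ge d^{\Omega(\log d)}$.
\end{proof}

\subsection{Bit Complexity: Proof of Theorem~\ref{thm:bits}}

The reduction spreads a halfspace instance over many scales. The order of the linear scores is then almost determined by the scale and the sign.

\begin{proof}
Let $(\x,z)$ be drawn from a Massart halfspace instance. That is, $z\in\{\pm1\}$ and $\Pr[z\ne\sign(\w\cdot\x)\mid\x]\le\eta$, where $\x,\w\in\Z^d$ have entries at most $2^{b_0}$ in absolute value. Passing to $2\w\cdot\x+1$ with a constant coordinate, we may assume that $\w\cdot\x\ne0$. Put $H=2d4^{b_0}$, so that $1\le|\w\cdot\x|<H$. Let $m$ be a sufficiently large polynomial in $d$ and $b_0$, and let $b=\lceil3m\log_2H\rceil$. For each example, draw $s$ uniformly from $[m]$. The function
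\[
g_0(t)=\sign(t)\lfloor\log_H|t|\rfloor,\qquad g_0(0)=0,
\]
is non-decreasing on $\Z$ and satisfies $g_0(H^s\,\w\cdot\x)=s\cdot\sign(\w\cdot\x)$.

\paragraph*{Setting (a)}
Give the learner the example $\x'=H^s\x$ with label $zs$. This is a Massart instance with activation $g_0$ and weights $\w$. Its tie probability is at most $1/m$, which is at most $b^{-1+\delta}$ for large enough $m$.

\paragraph*{Setting (b)}
Also draw $r$ uniformly from $\{0,\dots,2^m-1\}$. Put $\x'=(H^{m+s}\x,\,r)$ and $\w'=(\w,1)$. The score $t=\w'\cdot\x'$ satisfies $|t|\le H^{2m+1}$ and $t\equiv r\pmod{H^m}$. Define $\ell(t)=g_0(\lfloor t/H^m\rfloor)$. This function is non-decreasing, and on our examples it equals $s\cdot\sign(\w\cdot\x)$. Let $Q=mH^{2m+1}$, let $(R_j)_{j\in\Z}$ be independent and uniform in $[Q]$, and define
\[
g(t)=2Q\,\ell(t)+R_{\ell(t)}+t.
\]
For every choice of the $R_j$, the function $g$ is strictly increasing, and the tie probability is at most $2^{-m}\le2^{-\sqrt b}$.

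Consider the ideal experiment in which the label is $g(t)$ when $z$ is correct, and otherwise is $2Qzs$ plus a fresh uniform element of $[Q]$. This is a Massart instance, so the learner succeeds with probability at least $9/10$. Its success criterion does not depend on the $R_j$.

The reduction gives \emph{every} example the label $2Qzs$ plus a fresh uniform element of $[Q]$. For large enough $m$, the learner draws $n\le\sqrt m/10$ samples. Their values of $s$ are distinct except with probability $n^2/m$. In that case the clean labels of the ideal experiment use independent variables $R_j$. Shifting such a variable by $t$ changes its law by at most $|t|/Q\le1/m$ in total variation. The two experiments are therefore within total variation distance $n^2/m+n/m\le1/50$.

\paragraph*{From Ranking to Classification}
In both settings we obtain, in polynomial time and with probability at least $0.88$, a function $h$ of ranking loss at most $\epsilon$. Call $\x'$ positive or negative according to $\sign(\w\cdot\x)$. Negative examples have smaller clean labels than positive ones, so for every $\theta$,
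\[
\Pr[\x'\text{ negative},\ h(\x')\ge\theta]\cdot\Pr[\x'\text{ positive},\ h(\x')\le\theta]\le\epsilon.
\]
Let $\theta$ be the least value at which the second factor exceeds $\sqrt\epsilon$, or $+\infty$ if there is none. Predicting $+1$ exactly when $h(\x')\ge\theta$ disagrees with $\sign(\w\cdot\x)$ with probability at most $2\sqrt\epsilon$. Choosing the best threshold on fresh examples thus gives misclassification error at most $\mathrm{OPT}+3\sqrt\epsilon$. The randomness in the map $\x\mapsto\x'$ can be fixed by sampling and validation, at a further cost of $\sqrt\epsilon$. Since $\epsilon$ is an arbitrary constant, the theorem follows.
\end{proof}

\section{Conclusion}

Distribution-free learning with Massart noise extends well beyond linear functions. A known piecewise monotone activation is efficiently SQ learnable exactly when it has no plateau. A monotone activation need not be known at all, provided that the clean labels rarely tie, and the tolerable tie probability is inversely proportional to the bit complexity.

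Our results do not cover activations that are both unknown and non-monotone, where different branches may have very different scales. We have also not optimized the polynomials. In particular, the right power of $b$ in the sample complexity of Theorem~\ref{thm:main} remains open. By Theorem~\ref{thm:bits}, it is at least $1/2$ unless Massart halfspaces are easy.

\end{document}
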